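# Random Anchor Points: A Sharp Threshold for the Duality between Principal Component Analysis and the Schrödinger Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading principal components of a random field with a short correlation length $\sigma$ are close to eigenstates of a Schrödinger equation. We ask whether this survives when the field is observed at $n$ randomly placed points. In every dimension $d\ge5$ we prove that there is a sharp threshold at $n(2\pi\sigma^2)^{d/2}=b_d\log n$, where $b_d$ is determined by the least entropy of a cluster that binds a state. Above the threshold the Schrödinger states and their level spacings are recovered. Below it the leading components sit on accidental clusters and are asymptotically orthogonal to the true ones. For uniform variance we also find the exact asymptotic error, all the way down to the threshold.

## I. Introduction

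A random field is measured at finitely many sites, and these are often scattered irregularly. Principal component analysis (PCA) then diagonalizes the covariance matrix of these *anchor points*. Liu, Qian, Wang, Yan and Yang [1] observed that, for a small correlation length $\sigma$, the leading PCA modes are dual to the low states of a Schrödinger equation. They estimated that PCA needs about $\sigma^{-d}$ anchor points to see these states, and tested it on regular grids.

How many anchor points does the duality need when they are random? A local excess of points acts as an attractive potential. With $\kappa$ points per correlation volume, this random potential has size $\kappa^{-1/2}$, while the spectral gaps are powers of $\sigma$. Perturbation theory therefore asks for $\kappa$ to be a power of $1/\sigma$. We show that for $d\ge5$ the true requirement is logarithmic, and we identify the constant. TABLE I summarizes the two phases.

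**TABLE I.** PCA on random anchor points, with $d\geq5$ and $\kappa\sim b\log n$.

| | $b<b_d$ | $b>b_d$ |
|---|---|---|
| Leading eigenvectors | bound to clusters | Schrödinger states |
| Overlap with the true modes | tends to $0$ | tends to $1$ |
| Leading eigenvalues | polynomially many outliers | Schrödinger level spacings |

In the literature, spectral convergence for a fixed kernel is classical [2]. For a shrinking bandwidth, the closest work is Wahl's analysis of heat kernel PCA [3], which includes our uniform case. In our notation it proves consistency of eigenspaces for $\kappa\gg\sigma^{-4}\log n$, and of the top eigenvector in $d\ge5$ for $\kappa\gg\sigma^{-2}\log n$. Higher-order expansions are developed in [4]. Graph Laplacians converge with logarithmic degrees [5], but there the random potential is removed by construction. Our matrix is a Euclidean random matrix in the sense of [6]. Related transitions at the spectral edge occur for Erdős–Rényi graphs of logarithmic degree [7] and for band random graphs [8]. The dimension restriction reflects the fact that four is the critical dimension of the Anderson model, recently studied in [9, 10].

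## II. Method

### A. Notations and Backgrounds

**Random field.** On the periodic box $\Omega=[-\frac12,\frac12)^d$, consider the covariance
$$C(x,y)=\sqrt{A(x)A(y)}\sum_{z\in\mathbb Z^d}e^{-|x-y+z|^2/2\sigma^2}.$$
We treat two kinds of variance, both of which appear in [1].

- **(U)** $A\equiv1$.
- **(P)** $A:\Omega\to[0,1]$ is continuous and periodic, $A(x)<1$ for $x\ne0$, and $1-A(x)=W(x)+o(|x|^2)$ for a positive definite quadratic form $W$.

**Schrödinger equation.** In case (U), let $H=-\frac12\Delta$ on the unit torus and $\ell=\sigma^{-1}$. In case (P), let $H=-\frac12\Delta+W$ on $\mathbb R^d$ and $\ell=\sigma^{-1/2}$. Up to an additive constant and a rescaling, $H$ is the dual operator of [1] to leading order. Its eigenvalues are $E_1<E_2\le\cdots$, with real orthonormal eigenstates $h_j$.

**PCA on random anchor points.** Let $X_1,\dots,X_n$ be independent and uniform in $\Omega$, and put
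$$\kappa=n(2\pi\sigma^2)^{d/2},\qquad \mathbf C=\kappa^{-1}\big(C(X_i,X_{i'})\big)_{i,i'\le n}.$$
The covariances are exact, as if infinitely many realizations were available. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf C$, with eigenvectors $\hat v_j$. The sampled states are $\mathbf h_j=(h_j(X_i/(\sigma\ell)))_{i\le n}$. Let $\theta_j$ be the angle between $\hat v_j$ and $\operatorname{span}\{\mathbf h_l:E_l=E_j\}$.

**The cheapest bound state.** Let $k_t$ be the centered Gaussian density on $\mathbb R^d$ with covariance $t\,\mathrm{Id}$. Write $k=k_1$, $q=k_{1/2}$, $\gamma=k_{1/4}$ and $k_0=\delta$. For a density $\varrho\ge0$ on $\mathbb R^d$, let $\mathcal I(\varrho)=\int(\varrho\log\varrho-\varrho+1)$. Define
$$I_d=\inf\Big\{\mathcal I(\varrho):\ \int\varrho\,(q*f)^2>\int f^2\ \text{ for some }f\in L^2(\mathbb R^d)\Big\},\qquad b_d=\frac{(2\pi)^{d/2}}{I_d}.\tag{1}$$
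The constraint says that the kernel $\sqrt{\varrho(x)}\,k(x-y)\sqrt{\varrho(y)}$ has spectrum above $1$. This is an optimal fluctuation problem of the type used for band tails [11]. We set $b_d=\infty$ if $I_d=0$.

### B. The threshold for the duality

Throughout, $\sigma\to0$ and $n\to\infty$. Limits of random quantities are in probability, and "with high probability" means with probability tending to one.

**Theorem 1.** *Assume (U) or (P).*

*(a) Let $d\ge5$ and $\liminf\kappa/\log n>b_d$. Then for every fixed $j$,*
$$\theta_j\to0,\qquad \ell^2(\hat\lambda_1-\hat\lambda_j)\to E_j-E_1 .$$

*(b) Let $d\ge1$, $\kappa/\log n\to b\in(0,b_d)$ and $0<\eta<1-b/b_d$. There are $c,c'>0$ such that, with high probability, at least $n^{1-b/b_d-\eta}$ eigenvalues exceed $1+c$. The projection of each fixed $\mathbf h_j/|\mathbf h_j|$ onto the span of their eigenvectors tends to $0$. In particular, $\theta_j\to\pi/2$. Moreover, one set of at most $n^{1-c'}$ anchor points carries all but $o(1)$ of the norm of each of these eigenvectors.*

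Part (b) holds because binding clusters occur in the sample. Part (a) is the main point: nothing else goes wrong, although the disorder is far larger than the gaps. We give the idea here and the proofs in Appendices A and B.

We divide by the positive ground state $\psi$ of the random problem with $A\equiv1$. This removes the random potential exactly, and it is useful provided $\psi$ is bounded above and below. We prove such bounds by showing that they improve themselves.

1. If $\psi$ is bounded above and below, the influence of one anchor point on $\psi$ is controlled by a Green's function. This is square integrable for $d\ge5$, so large-scale averages of $\psi$ concentrate.
2. Above the threshold, every local limit of the sample has entropy below $I_d$. A Liouville theorem then bounds $\psi$ in terms of its averages, with a constant that does not depend on the bound we assumed.
3. We switch on the randomness continuously, starting from $\psi\equiv1$.

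### C. Discussions

**Size of the constant.** Appendix D proves the following bounds, where $\zeta$ is the Riemann zeta function.

**Proposition 1.** *For $d\ge5$,*
$$0<\sup_{\tau>0}\Big[\frac{\tau}{\zeta(d/4)}-\sum_{j\ge2}\frac{\tau^j}{j!\,j^{d/2}}\Big]\le\frac1{b_d}\le\sup_{\tau>0}\Big[\tau-\sum_{j\ge1}\frac{\tau^j}{j!\,(2j)^{d/2}}\Big]<\infty .$$
*Moreover, $b_d\sim2/(d\log d)$ as $d\to\infty$.*

**Low dimensions are worse.** A density equal to $1+Cr^{-2}$ on a large ball of radius $r$, and to $1$ elsewhere, binds a bump of width $r$ if $C$ is large. Its entropy is $O(r^{d-4})$. Hence $b_d=\infty$ for $d\le3$, and Theorem 1(b) applies for every finite $b$. For random anchor points, the count $\sigma^{-d}$ of [1] thus needs exactly one extra logarithm when $d\ge5$, and no constant multiple of that logarithm suffices when $d\le3$.

## III. Accuracy above the Threshold

For uniform variance the $h_j$ are Fourier modes, which are the exact PCA modes of the field. The angle $\theta_j$ is then purely a sampling error, and Appendix C computes it.

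**Theorem 2.** *Assume (U), $d\ge5$ and $\liminf\kappa/\log n>b_d$. Then for every fixed $j$,*
$$\kappa\sin^2\theta_j\to\zeta\big(\tfrac d2-1\big)-\zeta\big(\tfrac d2\big),\qquad \kappa(\hat\lambda_1-1)\to\zeta\big(\tfrac d2\big).$$

**Comparison with perturbation bounds.** The population eigenvalue corresponding to $\hat\lambda_1$ is $1$, and the gaps have order $\sigma^2$. For $\kappa\ll\sigma^{-2}$ the spectral edge has therefore moved by many gaps. No argument that keeps each eigenvalue near its population value can reach this range. Theorem 3 of [3] bounds $\sin\theta_1$ by a multiple of $\sqrt{\log n/\kappa}+\log n/(\kappa\sigma^2)$. On the torus, Theorem 2 removes the second term and the logarithm, gives the constant, and covers every fixed mode.

## IV. Conclusions and discussions

In dimensions five and higher, the duality between PCA and the Schrödinger equation survives random sampling until the sample contains a cluster that binds a state. We have not treated the window $\kappa\sim b_d\log n$. We also make no claim of recovery in dimensions $d\le4$. The error constant in Theorem 2 has a pole at $d=4$.

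## Appendix A: Proof of Theorem 1(a)

### 1. Setup

This subsection holds in every dimension. We measure lengths in units of $\sigma$, and put
$$R=\sigma^{-1},\quad \mathbb T=\mathbb R^d/R\mathbb Z^d,\quad x_i=X_i/\sigma,\quad a(x)=A(\sigma x),$$
$$m=nR^{-d}=(2\pi)^{-d/2}\kappa,\qquad \mu=\frac1m\sum_i\delta_{x_i}.$$
In both parts of the theorem $m\to\infty$. Objects on $\mathbb T$ are also viewed as periodic objects on $\mathbb R^d$. We write $*$ for convolution on $\mathbb R^d$, $\star$ for convolution on $\mathbb T$, and $1$ for Lebesgue measure. On $\mathbb T$, $|x|$ is the distance to $0$.

The identity $q(x-w)q(y-w)=k(x-y)\gamma(w-\frac{x+y}2)$ gives, for a signed measure $\nu$,
$$S_\nu f(x):=q*\big((q*f)\nu\big)(x)=\int k(z)\,(\gamma*\nu)(x+z/2)\,f(x+z)\,dz.\tag{A1}$$
Thus $\langle f,S_\nu f\rangle=\int(q*f)^2d\nu$ and $S_1f=k*f$. By Hölder's inequality,
$$\|S_\nu f\|_r\le\|\gamma*\nu\|_{p_1}\|f\|_{p_2},\qquad 1/r=1/p_1+1/p_2.\tag{A2}$$

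Define $B:L^2(\mathbb T)\to L^2(\mu)$ by $Bf=\sqrt a\,(q*f)$. Then $\mathbf C=BB^*$ and $S_{a\mu}=B^*B$. Let $h_j^\ell=\ell^{-d/2}h_j(\cdot/\ell)$ on the centered fundamental cube. We have
$$\|B^*h_j^\ell-h_j^\ell\|_2\to0,\qquad\|Bh_j^\ell-h_j^\ell\|_{L^2(\mu)}\to0,\qquad\langle h_j^\ell,h_l^\ell\rangle_{L^2(\mu)}\to\delta_{jl}.\tag{A3}$$
Indeed, $B^*h_j^\ell$ has mean $q*(\sqrt a\,h_j^\ell)=h_j^\ell+o(1)$ and variance $O(1/m)$ in $L^2$. The second norm has mean square $\|\sqrt a\,q*h_j^\ell-h_j^\ell\|_2^2\to0$. The inner product has mean $\delta_{jl}+o(1)$ and variance $O(1/m)$.

Finally, consider the inequality
$$\int\phi\,d\nu-\int(e^\phi-1)\,dx\le I.\tag{A4}$$
By the variational formula for entropy, a Radon measure $\nu\geq0$ on $\mathbb R^d$ satisfies it for all $\phi\in C_c$ if and only if $\nu=\varrho\,dx$ with $\mathcal I(\varrho)\le I$. For fixed $\phi$ and large $R$,
$$\mathbb E\,e^{m\int\phi\,d\mu}=\Big(1+R^{-d}\int(e^\phi-1)\Big)^n\le e^{m\int(e^\phi-1)},$$
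so
$$\mathbb P\big(\text{(A4) fails for }\mu\text{ and }\phi\big)\le e^{-mI}.\tag{A5}$$

Fix a net $Z\subset\mathbb T$ of $O(R^d)$ points that meets every unit ball. Choose $\phi_1\in C_c$ with $\phi_1\ge0$ and $\phi_1\ge1$ on the ball of radius $2$. Choose $\phi_2\in C_c$ with $-1\le\phi_2\le0$ and $\int(1-e^{\phi_2})\ge I+1$. Suppose that (A4) holds for the translates of $\phi_1,\phi_2$ by such a net. Then unit balls have bounded mass, and balls of a fixed large radius have mass at least $1$. Hence
$$M_0^{-1}\le\gamma*\nu\le M_0,\qquad M_0=M_0(d,I).\tag{A6}$$

### 2. Stability of the ground state

From now on $d\ge5$. For a nonzero measure $\nu\ge0$ on $\mathbb T$, the operator $S_\nu$ has a positive continuous kernel. Its top eigenvalue $\lambda$ is therefore simple, with a positive eigenfunction $\psi$, which we normalize to have average $1$. Call $\nu$ *$M$-regular* if both $\gamma*\nu$ and $\psi$ take values in $[M^{-1},M]$.

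Put $s=d-\frac94$, so that $d/2<s<d-2$, and let $\Gamma(x)=(1+|x|)^{-s}$ on $\mathbb T$.

**Lemma 1.** *If $\nu$ and $\nu'$ are $M$-regular, then $|\psi'-\psi|\le C\,\Gamma\star|\nu'-\nu|$, with $C=C(d,M)$.*

*Proof.* We first bound a Green's function by the methods of Nash [12] and Davies [13]. Note that $\lambda\in[M^{-1},M]$. The Markov operator $Pf=(\lambda\psi)^{-1}S_\nu(\psi f)$ is self-adjoint for the measure $\pi=\psi^2dx$. Its kernel $p(x,y)$ with respect to $\pi$ is comparable to the periodization of $k(x-y)$. Hence $\mathcal D(f)=\langle f,(1-P)f\rangle_\pi$ is comparable to $\langle f,f-k*f\rangle$.

For $r\ge1$ there are at most $C(R/r)^d$ nonzero frequencies of modulus at most $1/r$. Splitting the Fourier series there gives, for $f$ of $\pi$-mean zero,
$$\|f\|_{L^2(\pi)}^2\le Cr^2\mathcal D(f)+Cr^{-d}\|f\|_1^2 .$$
Let $\pi_0=1/\pi(\mathbb T)$ and $f_t=e^{t(P-1)}p(x,\cdot)-\pi_0$. Both $\|f_t\|_1$ and $u(t)=\|f_t\|^2_{L^2(\pi)}$ are bounded. Taking $r=(C'/u)^{1/d}$ with $C'$ large gives $u'=-2\mathcal D(f_t)\le-cu^{1+2/d}$. By Cauchy–Schwarz, the kernel $p_t$ of $Pe^{t(P-1)}P$ satisfies
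$$|p_t(x,y)-\pi_0|\le C(1+t)^{-d/2}.$$

Next let $\varphi=|\cdot-x|/\sqrt{1+t}$. The symmetric part of $e^\varphi Pe^{-\varphi}$ has kernel $p(y,y')\cosh(\varphi(y)-\varphi(y'))$. By the Schur test its norm is at most $1+C/(1+t)$. Thus $\|e^\varphi e^{t(P-1)}e^{-\varphi}\|\le C$. Pairing with $e^\varphi p(x,\cdot)$ and $e^{-\varphi}p(y,\cdot)$ gives
$$0\le p_t(x,y)\le Ce^{-|x-y|/\sqrt{1+t}}.$$

Use this bound and $\pi_0\le CR^{-d}$ up to time $(1+|x-y|)^{2s/(d-2)}$, and the previous bound afterwards. Since $s<d-2$, we obtain $\int_0^\infty|p_t(x,y)-\pi_0|\,dt\le C\Gamma(x-y)$. Consequently, if $g$ has $\pi$-mean zero and $(1-P)g=F$, then
$$g=F+PF+\int_0^\infty Pe^{t(P-1)}PF\,dt,\qquad |g|\le|F|+C\,\Gamma\star|F|.$$

Now write $\psi'=\psi(c_0+g)$, with $c_0$ constant and $g$ of $\pi$-mean zero. The two eigenvalue equations give
$$F=\frac{S_{\nu'-\nu}\psi'-(\lambda'-\lambda)\psi'}{\lambda\psi},\qquad(\lambda'-\lambda)\langle\psi,\psi'\rangle=\langle\psi,S_{\nu'-\nu}\psi'\rangle .$$
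Hence $|F|\le Cq*|\nu'-\nu|+CR^{-d}|\nu'-\nu|(\mathbb T)$. Both $q*\Gamma$ and the periodization of $q$ are at most $C\Gamma$, and $R^{-d}\int_{\mathbb T}\Gamma\le C\min\Gamma$. It follows that $|g|\le C\Gamma\star|\nu'-\nu|$. Finally, $1-c_0$ is the average of $\psi g$, so it obeys the same bound. ∎

### 3. Concentration

Let $\mu_t=(1-t)1+t\mu$ for $0\le t\le1$, with ground state $\psi_t$. Let $\mathcal G_t$ be the event that $\mu_t$ is $M$-regular. For integers $J\ge0$, put
$$\eta_J=\sup_{R\ge1+\sqrt J}\big(\|k_J*\Gamma\|_{L^2(\mathbb T)}+\|k_J*\Gamma\|_\infty\big).$$
Since $2s>d$, this is finite, and $\eta_J\to0$ as $J\to\infty$. To see this, split $\Gamma$ at radius $L$. The inner part contributes $O(L^dJ^{-d/4})$ and the outer part contributes $O(L^{d/2-s})$.

The next lemma combines a sensitivity estimate, as in stochastic homogenization [14], with Lipschitz extension from a good event, as in [15].

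**Lemma 2.** *Suppose that $\mathbb P(\mathcal G_t)\ge\frac12$ and $R\ge1+\sqrt J$. For all $x$ and $\tau>0$,*
$$\mathbb P\big(\mathcal G_t\cap\{|k_J*\psi_t(x)-1|>\tau\}\big)\le C\exp\big(-cm\min(\tau^2/\eta_J^2,\ \tau/\eta_J)\big),$$
*where $c$ and $C$ depend only on $d$ and $M$.*

*Proof.* Put $F=k_J*\psi_t(x)-1$ and $w(y)=Cm^{-1}(k_J*\Gamma)(x-y)$. By Lemma 1, the restriction of $F$ to $\mathcal G_t\subset\mathbb T^n$ is $1$-Lipschitz for the metric
$$\mathsf d(\mathbf x,\mathbf x')=\sum_i\mathbf 1_{x_i\ne x_i'}\big(w(x_i)+w(x_i')\big).$$
Extend it to $\mathbb T^n$ by $\tilde F(\mathbf x)=\inf_{\mathbf x'\in\mathcal G_t}[F(\mathbf x')+\mathsf d(\mathbf x,\mathbf x')]$. This is again $1$-Lipschitz. It is lower semicontinuous, and so measurable, because $\mathcal G_t$ is compact.

The $i$-th increment of the Doob martingale of $\tilde F$ has modulus at most $w(x_i)+\mathbb Ew(x_i)$. The increments are therefore bounded by $\beta=C\eta_J/m$, and their conditional variances sum to at most $v=4m\|w\|_2^2\le C\eta_J^2/m$. Freedman's inequality [16] gives
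$$\mathbb P(|\tilde F-\mathbb E\tilde F|>\tau)\le2\exp\big(-\tau^2/(2v+2\beta\tau)\big).$$

The event $\mathcal G_t$ and the law of the sample are translation invariant, and $\psi_t$ has average $1$. Thus $\mathbb E[\tilde F\mathbf 1_{\mathcal G_t}]=0$, which implies $|\mathbb E\tilde F|\le2\sqrt v$. This shift is absorbed in the constants. ∎

### 4. A Liouville theorem

**Lemma 3.** *For $I<I_d$ there is $M_1=M_1(d,I)\geq1$ with the following property. Suppose that $\mathcal I(\varrho)\le I$ and $S_\varrho\psi=\lambda\psi$ on $\mathbb R^d$, where $0<\inf\psi\le\sup\psi<\infty$. Then $\sup\psi\le M_1\inf\psi$.*

*Proof.* Constants depend only on $d$ and $I$. Write $Y_p=L^p\cap L^\infty$ and $S=S_{\varrho-1}$. The entropy controls $\varrho-1$ in $L^1+L^2$, so $\gamma*(\varrho-1)$ is bounded in $Y_2$.

Let $Gf=\sum_{j\ge0}k_j*f$. The kernel $\sum_{j\ge1}k_j$ is at most $C(1+|x|)^{2-d}\le C(1+|x|)^{-3d/5}$, and in particular it lies in $L^2$. By (A2) and the Hardy–Littlewood–Sobolev inequality, each of the following maps has norm at most $C$:
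$$L^\infty\xrightarrow{S}Y_2\xrightarrow{G}Y_{10}\xrightarrow{S}Y_{5/3}\xrightarrow{G}Y_5\xrightarrow{S}Y_{10/7}\xrightarrow{G}Y_{10/3}.$$
In particular, $[g]=\langle g,Gg\rangle^{1/2}$ is a Hilbert seminorm on $Y_{10/7}$.

*Strict subcriticality.* Choose $\alpha>1$ with $\alpha^2I<I_d$. The second derivative of $x\log x$ is decreasing, so $\tilde\varrho=1+\alpha(\varrho-1)_+$ has entropy at most $\alpha^2I$. By (1), $\int\tilde\varrho(q*f)^2\le\|f\|_2^2$ for all $f\in L^2$. Hence $\alpha\langle f,Sf\rangle\le\langle f,f-k*f\rangle$.

Taking $f=Gg$ with $g\in Y_1$ gives
$$\alpha\langle Gg,SGg\rangle\le[g]^2.\tag{A7}$$
This extends to $g\in Y_{10/7}$ by truncating $g$ to large balls, since the form of $S$ is continuous on $L^{10/3}$ by (A2).

*Representation of $\psi$.* The equation reads $(\lambda-1)\psi=(k*\psi-\psi)+S\psi$. After convolution with $k_J$, the right side tends to $0$ as $J\to\infty$. Therefore $\lambda=1$.

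Put $T=GS$. The bounded function $\psi-T\psi$ is fixed by convolution with $k$, hence with every $k_J$, so it is constant. The constant is $\lim_Jk_J*\psi>0$, and we scale it to be $1$. With $g=ST^2\psi$ and $g_0=ST^21$, both in $Y_{10/7}$, iteration gives
$$\psi=1+T1+T^21+Gg,\qquad g=g_0+SGg.$$
Pair the second identity with $Gg$ and use (A7). This gives $[g]^2\le[g_0][g]+\alpha^{-1}[g]^2$, so $[g]\le C$.

*Conclusion.* It follows that
$$\|k_J*\psi-1\|_\infty\le C\|k_J\|_{10/9}+C[k_J].$$
The right side tends to $0$, so it is at most $\frac12$ for some $J=J(d,I)$. Iterating the equation and using (A1) and (A6) gives $M_0^{-J}k_J*\psi\le\psi\le M_0^Jk_J*\psi$. We may take $M_1=3M_0^{2J}$. ∎

### 5. Closing the bounds

**Lemma 4.** *Under the hypothesis of Theorem 1(a), there is a constant $M$ such that $\mu$ is $M$-regular with high probability.*

*Proof.* Since $mI_d=\kappa/b_d$, there are $I<I_d$ and $\eta>0$ with $mI\ge(1+\eta)\log n$ for small $\sigma$. Also $n\ge R^d$. Set $M=\max(M_0,4M_1)$. Fix $J$ so large that the bound of Lemma 2 with $\tau=\frac12$ is at most $R^{-4d}$ for large $R$.

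Extend $\phi_1,\phi_2$ to a sequence such that every function in $C_c$ is a uniform limit of members with supports in a common compact set. Let $\mathcal A_N$ be the event that $\mu$ satisfies (A4) for all translates of $\phi_1,\dots,\phi_N$ by points of $Z$. By (A5), $\mathbb P(\mathcal A_N)\to1$ for fixed $N$. The left side of (A4) is affine in $\nu$ and nonpositive for Lebesgue measure. So on $\mathcal A_N$ the same inequalities, and (A6), hold for every $\mu_t$.

*Improvement of the bound.* We claim that there is $N\ge2$ with the following property, for all $R\ge N$ and all $t$. If $\mathcal A_N$ and $\mathcal G_t$ hold and $|k_J*\psi_t-1|\le\frac12$ on $Z$, then
$$(3M_1)^{-1}\le\psi_t\le3M_1.\tag{A8}$$

Otherwise, take counterexamples with $N\to\infty$. Translate each one so that the origin is a net point within distance $1$ of a point where (A8) fails. The measures $\mu_t$ have uniformly bounded mass on unit balls. The functions $\psi_t$ lie in $[M^{-1},M]$ and are uniformly Lipschitz by (A1).

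Along a subsequence, the measures converge vaguely, the functions converge locally uniformly, and the eigenvalues converge. The limit measure satisfies (A4) for all $\phi\in C_c$, so it has a density $\varrho$ with $\mathcal I(\varrho)\le I$. The limit function solves $S_\varrho\psi=\lambda\psi$ and has $k_J*\psi(0)\in[\frac12,\frac32]$. Lemma 3 gives $(2M_1)^{-1}\le\psi\le\frac32M_1$. This contradicts the failure of (A8) in the unit ball, and proves the claim.

*Continuity in $t$.* Divide $[0,1]$ into $\lceil R^{d+1}\rceil$ equal steps with endpoints $t_i$. Within one step, $\mu_t$ changes by at most $2/R$ in total variation.

Suppose that $\mathcal A_N$ holds, together with (A8) at $t_i$. As long as $\mu_t$ stays $M$-regular in the next step, Lemma 1 gives $\|\psi_t-\psi_{t_i}\|_\infty\le C/R$. The map $t\mapsto\psi_t$ is continuous in the uniform norm, because the top eigenvalue is simple. For large $R$, therefore, $\psi_t$ cannot reach $M^{\pm1}$ during this step, and $\mathcal G_{t_{i+1}}$ holds.

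Let $P_i$ be the probability that $\mathcal A_N$ holds together with (A8) at $t_i$. Since $\psi_0=1$, we have $P_0=1-o(1)$. If $P_i\ge\frac12$, then Lemma 2 applies at $t_{i+1}$. The claim and a union bound over $Z$ give $P_{i+1}\ge P_i-CR^{-3d}$. By induction, the probability at $t=1$ is $1-o(1)$. ∎

### 6. Convergence to the Schrödinger problem

Let $(\lambda,\psi)$ be the top eigenpair of $S_\mu$, and put $\rho=\gamma*\mu$. Lemmas 2 and 4, and Rosenthal's inequality for $\rho$, give for $p=2,4$, every fixed $J$ and small $\sigma$,
$$\mathbb E\big[\mathbf 1_{\mathcal G_1}|k_J*\psi(x)-1|^p\big]\le C\eta_J^pm^{-p/2},\qquad\mathbb E|\rho(x)-1|^p\le Cm^{-p/2}.\tag{A9}$$
Also, $\lambda-1$ is the average of $S_{\mu-1}\psi$, so $\lambda\to1$. By passing to almost surely convergent subsequences, we may argue deterministically. We thus assume that $\mu$ is $M$-regular, that $\lambda\to1$, and that $\psi(\ell\,\cdot)$ and $\rho(\ell\,\cdot)$ tend to $1$ locally in measure.

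Let $Q(f)=\ell^2\langle f,(\lambda-S_{a\mu})f\rangle$. Writing $f=\psi v$ and using $S_\mu\psi=\lambda\psi$, we obtain
$$Q(f)=\frac12\int_{\mathbb T}\!\int k(z)\,\omega(x,z)\,(\nabla_zv)^2\,dz\,dx+\ell^2\int(q*f)^2(1-a)\,d\mu,\tag{A10}$$
where
$$\nabla_zv(x)=\ell\big(v(x+z)-v(x)\big),\qquad\omega(x,z)=\rho(x+z/2)\psi(x)\psi(x+z).$$
The weight $\omega$ lies in $[M^{-3},M^3]$, and after rescaling $x$ it tends to $1$ locally in measure. Write $\tilde f=\ell^{d/2}f(\ell\,\cdot)$.

*(i) If $\|f\|_2=1$ and $Q(f)\le C$, then a subsequence of $\tilde f$ converges in $L^2$ to some $h$, and $\langle h,Hh\rangle\le\liminf Q(f)$ along it.*

The first term of (A10) controls the Fourier multiplier $\min(|\xi|^2,\ell^2)$ on $\tilde v$. Hence $\tilde v$ has a subsequence converging locally in $L^2$ to some $h$, and $\tilde f$ has the same limit. The rescaled functions $\sqrt\omega\,\nabla_zv$ converge weakly to $z\cdot\nabla h$. So the lower limit of the first term is at least $\frac12\|\nabla h\|_2^2$. This settles case (U).

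In case (P), fix $L$ and put $U(x)=\min(W(x/\ell),L)$. Then $\min(\ell^2(1-a),L)=U+o(1)$ uniformly. The function $U$ has Lipschitz constant $O(1/\ell)$, and $\|(\lambda-S_\mu)f\|_2^2\le\lambda Q(f)/\ell^2$. By (A1),
$$\int(q*f)^2U\,d\mu=\langle Uf,S_\mu f\rangle+o(1)=\int\min(W,L)\tilde f^2+o(1).\tag{A11}$$
Thus the mass of $\tilde f^2$ on $\{W\ge L\}$ is at most $C/L+o(1)$, and the convergence holds in $L^2$. Letting $L\to\infty$ shows that the lower limit of the second term is at least $\int Wh^2$.

*(ii) If $h$ is smooth with compact support and $\tilde v=h$, then $\|f\|_2\to\|h\|_2$ and $Q(f)\to\langle h,Hh\rangle$.*

The norm and the first term converge by dominated convergence. For the second term, use (A11) with $L$ large. The truncation then acts only at distance at least $\ell$ from the support of $f$, where $q*f$ is negligible.

By (ii) and the min–max principle, $\limsup\ell^2(\lambda-\hat\lambda_j)\le E_j$. Apply (i) to the orthonormal eigenfunctions $f_1,\dots,f_j$ of $S_{a\mu}$. Their limits are orthonormal and have energies at most $E_1,\dots,E_j$. By induction they are eigenstates with exactly these energies, and $\ell^2(\lambda-\hat\lambda_j)\to E_j$.

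Finally, $\hat v_j=\hat\lambda_j^{-1/2}Bf_j$ is a unit vector in $L^2(\mu)$. By (A3), $\langle\hat v_j,h_l^\ell\rangle_{L^2(\mu)}=\langle f_j,h_l^\ell\rangle+o(1)$, and the $h_l^\ell$ are asymptotically orthonormal in $L^2(\mu)$. Hence $\theta_j\to0$. ∎

## Appendix B: Proof of Theorem 1(b)

Here $m\asymp\log n$ and $R^d=n^{1-o(1)}$. By (A5) and (A6) with a large $I$, we may assume that $\gamma*\mu\le C$. Then $\|B\|\le C$, and unit balls have bounded mass.

**Outliers.** Choose $\varrho$ and $f$ as in (1), with $\|f\|_2=1$ and $m\mathcal I(\varrho)\le(b/b_d+\eta/2)\log n$ for large $n$. We may take $f$ nonnegative with compact support. Partition a large cube containing this support into small cubes $U_l$, and let $\varrho_l$ be the average of $\varrho$ on $U_l$. If the cube is large enough and the partition fine enough, then for some $c>0$,
$$\sum_l\varrho_l|U_l|\min_{U_l}(q*f)^2\ge1+3c .$$

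Call a site $y$ *crowded* if $\mu(y+U_l)\ge\varrho_l|U_l|$ for every $l$. Stirling's formula for the multinomial law, followed by Jensen's inequality, shows that this has probability at least $e^{-m\mathcal I(\varrho)-o(m)}$.

Place $n^{1-o(1)}$ sites at mutual distances at least $\log n$, with their cubes inside the region $a\ge(1+2c)/(1+3c)$. Increasing functions of disjoint sets of multinomial counts are negatively correlated [17]. So the number of crowded sites has variance at most its mean, and it exceeds $n^{1-b/b_d-\eta}$ with high probability.

The translates $f_y$ to the crowded sites are orthonormal, and $\langle f_y,S_{a\mu}f_y\rangle\ge1+2c$. By (A1), the off-diagonal terms are smaller than any power of $1/n$. The min–max principle gives the required number of eigenvalues above $1+c$.

**Orthogonality.** By (A3) and $\|B\|\le C$, we have $\|(\mathbf C-1)h_j^\ell\|_{L^2(\mu)}\to0$. The spectral projection of $h_j^\ell$ onto $(1+c,\infty)$ therefore tends to $0$.

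**Concentration on clusters.** Call an anchor point *heavy* if its row sum in $\mathbf C$ exceeds $1+c/2$. By Bernstein's inequality, this has probability at most $n^{-3c'}$ for some $c'>0$. With high probability there are at most $n^{1-2c'}$ heavy points, and hence at most $n^{1-c'}$ anchor points within distance $\log n$ of them.

Let $\chi_i$ be the minimum of $1$ and the distance from $x_i$ to the heavy points divided by $\log n$. Let $v$ be a Euclidean unit eigenvector with eigenvalue $\hat\lambda>1+c$. The Schur test on the points that are not heavy gives
$$\frac c2|\chi v|^2\le\langle\chi v,(\hat\lambda-\mathbf C)\chi v\rangle=\frac12\sum_{i,i'}\mathbf C_{ii'}v_iv_{i'}(\chi_i-\chi_{i'})^2\le\frac C{\log^2n}.$$
This proves the last assertion. ∎

## Appendix C: Proof of Theorem 2

Here $a=1$, $\ell=R$ and $\lambda=\hat\lambda_1$. Norms and inner products on $\mathbb T$ now use the normalized measures $R^{-d}dx$ and $R^{-d}\mu$. The symbols $O$ and $o$ are meant in probability. Put $\epsilon=m^{-1/2}$, $g=\psi-1$, $V=\rho-1$ and $\xi=q*(\mu-1)$. We write $\chi$ for a fixed trigonometric polynomial in $x/R$.

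**A law of large numbers.** For a fixed finite sum $F$ of Gaussians $k_t$,
$$m\big\langle\chi,(F*(\mu-1))^2\big\rangle\to\langle\chi,1\rangle\int_{\mathbb R^d}F^2.\tag{C1}$$
To see this, let $F_0$ be the periodization of $F$ minus its average. The left side equals $n^{-1}\sum_{i,i'}\int_{\mathbb T}\chi(x)F_0(x-x_i)F_0(x-x_{i'})\,dx$. The diagonal part is an average of bounded independent variables, and it converges to the right side. The off-diagonal part is a degenerate $U$-statistic with variance $O(R^{-d})$.

**The ground state.** By (A9), $\|g\|_4+\|V\|_4=O(\epsilon)$. Since $S_{\mu-1}1=\xi$ has average zero, averaging the eigenvalue equation gives $\lambda-1=\langle\xi,g\rangle=O(\epsilon^2)$. By (A2), the equation itself then reads $g-k*g=\xi+O(\epsilon^2)$ in $L^2$. Iterating and using (A9),
$$g=\sum_{r=0}^{J-1}k_r*\xi+O(J\epsilon^2)+O(\eta_J\epsilon).$$

Let $\sigma\to0$ and then $J\to\infty$. Fixed Fourier coefficients of $\mu-1$ are $O(n^{-1/2})=o(\epsilon)$, so
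$$\langle\chi,V\rangle=o(\epsilon),\qquad\langle\chi,g\rangle=o(\epsilon).\tag{C2}$$
From (C1) and $k_r(0)=(2\pi r)^{-d/2}$, we obtain
$$m(\lambda-1)\to\sum_{r\ge1}k_r(0)=\frac{\zeta(d/2)}{(2\pi)^{d/2}},$$
which is the second assertion of the theorem. In the same way,
$$m\langle\chi,(q*g)^2\rangle\to\langle\chi,1\rangle\sum_{r,r'\ge1}k_{r+r'}(0)=\langle\chi,1\rangle\,\frac{\zeta(d/2-1)-\zeta(d/2)}{(2\pi)^{d/2}}.\tag{C3}$$

**The other modes.** Write $f_j=\psi v$ and $v=\phi+e$, where $\phi$ is the projection of $v$ onto the Fourier modes of energy $E_j$. Appendix A gives $\|\phi\|_2\to1$ and $\|e\|_2\to0$. We claim that $\|e\|_2=o(\epsilon)$.

Let $\mathcal E_\omega$ be the bilinear form of the first term in (A10). For all test functions $u$,
$$\mathcal E_\omega(v,u)=E\langle\psi^2v,u\rangle,\qquad E=R^2(\lambda-\hat\lambda_j)\to E_j.$$
The form $\mathcal E_1$ is diagonal in the Fourier basis. Also,
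$$\omega-1=V(x+z/2)+g(x)+g(x+z)+O(\epsilon^2)$$
in $L^2(dx)$, uniformly in $z$. Taking $u=e$, and using $\omega\ge M^{-3}$ and $|\nabla_z\phi|\le C|z|$, gives
$$\mathcal E_1(e,e)^{1/2}=O(\epsilon+\|e\|_2).\tag{C4}$$

Next take $u=\chi$, a fixed Fourier mode of energy $E'\ne E_j$. Then
$$(E'-E_j+o(1))\langle e,\chi\rangle=-\mathcal E_{\omega-1}(v,\chi)+E\langle(\psi^2-1)v,\chi\rangle.$$
On the right, the contribution of $\phi$ is $o(\epsilon)$ by (C2), and that of $e$ is $O(\epsilon)\,o(1)$ by (C4). So every fixed Fourier coefficient of $e$ is $o(\epsilon)$. By (C4), the part of $e$ with energy above $L$ has norm $O(\epsilon+\|e\|_2)/\sqrt L$. Letting $L\to\infty$ proves the claim.

**The angle.** We now have $Bf_j=B\phi+B(g\phi)+o(\epsilon)$, with $\|Bf_j\|^2=\hat\lambda_j\to1$. The vector $B\phi$ lies in the span of the sampled modes of energy $E_j$. For each such mode $\chi$, (A2) and (C2) give
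$$\langle B(g\phi),B\chi\rangle=\langle g\phi,k*\chi\rangle+O(\epsilon^2)=o(\epsilon).$$
Therefore $\sin^2\theta_j=\|B(g\phi)\|^2+o(\epsilon^2)$. By (A2) and $|\nabla\phi|\le C/R$,
$$\|B(g\phi)\|^2=\|q*(g\phi)\|_2^2+O(\epsilon^3)=\langle\phi^2,(q*g)^2\rangle+o(\epsilon^2).$$
The function $\phi^2$ stays bounded in a fixed finite-dimensional space, and its average tends to $1$. So (C3) proves the first assertion. ∎

## Appendix D: Proof of Proposition 1

**Lower bound.** Take $\varrho$ and $f$ as in (1), normalized so that $\langle f,f-k*f\rangle=1$. With $\phi=(q*f)^2$ we have $\int(\varrho-1)\phi>1$. The inequality $\varrho y\le(\varrho\log\varrho-\varrho+1)+e^y-1$ gives, for $t>0$,
$$\mathcal I(\varrho)\ge t-\sum_{j\ge2}t^j\|\phi\|_j^j/j!.$$
By Cauchy–Schwarz in Fourier space, $\langle q*f,u\rangle^2\le\sum_{r\ge1}\langle u,k_r*u\rangle$. Duality and Young's convolution inequality then give, for $j\ge2$,
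$$\|\phi\|_j\le\sum_{r\ge1}\|k_r\|_j=\|k\|_j\sum_{r\ge1}r^{-\frac d2(1-1/j)}\le\zeta(d/4)\|k\|_j .$$
Now use $\|k\|_j^j=(2\pi)^{-d(j-1)/2}j^{-d/2}$ and set $t=(2\pi)^{d/2}\tau/\zeta(d/4)$.

**Upper bound.** Take $f=q/\|q\|_2$, so that $\phi=(q*f)^2=(2\pi)^{-d/2}e^{-|x|^2}$. Let $t_*>0$ maximize $t-\int(e^{t\phi}-1)$. Then $\int\phi e^{t_*\phi}=1$, and the maximum equals $\mathcal I(e^{t_*\phi})$. The density $e^{t\phi}$ is admissible in (1) for every $t>t_*$, so $I_d$ is at most this maximum. Expanding the exponential with $t=(2\pi)^{d/2}\tau$ gives the stated bound.

**Large $d$.** Fix $0<\delta<1$. In the lower bound take $\tau=(1-\delta)\frac d2\log d$. The terms with $j\ge d$ sum to at most $e^\tau d^{-d/2}\le1$. For large $d$ and $2\le j<d$, we have $\tau^j/j!\le(e\tau/j)^j\le j^{d/4}$, as one checks separately for $j<\sqrt d$ and $j\ge\sqrt d$. The series is thus bounded, while $\zeta(d/4)\to1$.

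In the upper bound, the terms with $j\le2\tau$ sum to at least $(e^\tau/2-1)(4\tau)^{-d/2}$. For large $d$ this exceeds $\tau$ whenever $\tau\ge(1+\delta)\frac d2\log d$. So the supremum is at most $(1+\delta)\frac d2\log d$. Hence $1/b_d\sim\frac d2\log d$. ∎
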